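\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The optimal quasimartingale constant of Banach spaces of stable type $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $1<p<2$, we show that the best constant $Q$ in the quasimartingale law of large numbers of Hechner and Heinkel satisfies $\max(K,K^pT^{1/2-p})\lesssim Q\lesssim TK^p$, where $T$ is the Rademacher type $p$ constant of the space and $K$ is its stable type $p$ constant in weak-$\ell_p$ form. Up to factors depending on $p$, every triple with $1\le T\le K$ allowed by these inequalities occurs in finite dimension. In particular, the best general bound is $K^{p+1}$. The proof gives a sharp quantitative form of the Maurey--Pisier theorem that stable type $p$ implies a larger type.
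\end{abstract}

\section{Introduction}

When a law of large numbers characterizes a class of Banach spaces, how does its constant depend on the geometry of the space? We answer this question for the quasimartingale characterization of stable type $p$ due to Hechner and Heinkel \cite{HH}, and we construct spaces showing that the answer cannot be improved.

Let us fix the notation first.

Throughout, $(\B,\|\cdot\|)$ is a nonzero real separable Banach space, $(\eps_i)$ is a sequence of independent random signs, and $p'$ is the exponent conjugate to $p$. The partial sums of a sequence $(X_i)$ of $\B$-valued random variables (r.v.) are denoted by $S_n$. For a finite scalar sequence $a$, we write $a^*$ for the non-increasing rearrangement of $|a|$, and $\|a\|_{p,\infty}:=\max_j j^{1/p}a_j^*$. We put $H_n:=\sum_{j\le n}1/j$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

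\begin{definition}\label{def:type}
The following are the least constants, possibly infinite, for which the inequalities hold for all finite sequences $(x_i)$ in $\B$.
\begin{enumerate}
\item The Rademacher type constant $T_p$, for $1\le p\le2$:
\[
\E\Big\|\sum\eps_ix_i\Big\|\le T_p\Big(\sum\|x_i\|^p\Big)^{1/p}.
\]
\item The stable type constant $K_p$, for $1\le p<2$:
\[
\E\Big\|\sum\eps_ix_i\Big\|\le K_p\,\big\|(\|x_i\|)_i\big\|_{p,\infty}.
\]
\end{enumerate}
The space has Rademacher type $p$, or stable type $p$, when the corresponding constant is finite.
\end{definition}

\begin{remark}~
\begin{enumerate}
\item One has $1\le T_p\le K_p$, and $T_p(\ell_p)=1$.
\item This is the definition of stable type used in \cite{HH}. The classical one, by stable r.v., gives the same spaces (\cite{LT}, Proposition 9.12). We shall see in Section \ref{sec:classical} that it does not give comparable constants.
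\end{enumerate}
\end{remark}

We start from two qualitative theorems.

\begin{theorem}[Pisier \cite{P74}, Maurey--Pisier \cite{MP}]\label{thm:MP}
Let $1\le p<2$. A space has stable type $p$ if and only if it has Rademacher type $q$ for some $q>p$.
\end{theorem}

\begin{theorem}[Hechner--Heinkel \cite{HH}]\label{thm:HH}
Let $1<p<2$. The space $\B$ has stable type $p$ if and only if $(S_n/n^{1/p})$ is a quasimartingale whenever the $X_i$ are independent, centered, and satisfy
\[
\int_0^\infty g(u)^{1/p}\,du<\infty,\qquad\text{where } g(u):=\sup_i\PP(\|X_i\|>u).
\]
\end{theorem}

The integrability assumption cannot be weakened, since it is necessary for i.i.d.\ sequences \cite{HH0}. Li, Qi and Rosalsky \cite{LQR1,LQR2} and Th\`anh \cite{Th} extended these results to the series $\sum n^{-1}(\|S_n\|/n^{1/p})^q$. Recently Neri \cite{Ne} characterized stable type by the finiteness of the $r$-variations of $(S_n/n^{1/p})$ for $r>p$. To our knowledge, the dependence on the stable type constant has not been determined in this line of work. The proof in \cite{HH} gives no bound in terms of $K_p$, because it passes through the unspecified exponent $q$ of Theorem \ref{thm:MP}.

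The closest quantitative result that we know is Pisier's theorem \cite{P83} on the dimension of $\ell_p^n$-subspaces, which is used for instance in \cite{HLN} to estimate type and cotype. It can be used to make $q$ explicit. However, $K_p(\ell_p^n)$ grows only logarithmically with $n$, and the bound for $T_q$ obtained in this way is exponential in $K_p^p$.

We will show that $T_q\le4T_p$ for a gain $q-p$ of order $K_p^{-p}$, and that this order is optimal. For $1<p<2$, we then find all possible values of the constant in Theorem \ref{thm:HH} for given $T_p$ and $K_p$, up to factors depending on $p$.

\section{The exact range of the quasimartingale constant}\label{sec:main}

We first define the constant to be estimated.

\begin{definition}
For $1<p<2$, let $Q_p$ be the least constant such that
\begin{equation}\label{eq:Q}
\sum_{n\ge1}\frac{\E\|S_n\|}{n^{1+1/p}}\le Q_p\int_0^\infty g(u)^{1/p}\,du
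\end{equation}
for all sequences $(X_i)$ of independent centered $\B$-valued r.v.
\end{definition}

\begin{remark}
Given $X_1,\dots,X_n$, the next increment of $(S_n/n^{1/p})$ has conditional mean $((n+1)^{-1/p}-n^{-1/p})S_n$. The left side of \eqref{eq:Q} is therefore comparable to the sum of the $L^1$ norms of these conditional means. Finiteness of that sum is the definition of a quasimartingale.
\end{remark}

We write $T,K,Q$ for $T_p,K_p,Q_p$. Here is our main result.

\begin{theorem}\label{thm:main}
Let $1<p<2$.
\begin{enumerate}
\item Every space of stable type $p$ satisfies
\[
\max\big(K,\ K^pT^{1/2-p}\big)\lesssim Q\lesssim TK^p.
\]
\item Conversely, let $1\le a\le b$ and $\max(b,\,b^pa^{1/2-p})\le d\le ab^p$. There is a finite-dimensional space with $T\asymp a$, $K\asymp b$ and $Q\asymp d$.
\item When $d=ab^p$, this space can be chosen with a $1$-symmetric basis, and so that the series in \eqref{eq:Q} is $\gtrsim ab^p$ for some i.i.d.\ symmetric sequence with values in the unit ball.
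\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item In terms of $K$ alone, one gets $K\lesssim Q\lesssim K^{p+1}$. Taking $a=b$ shows that both exponents are optimal.
\item When $T$ stays bounded, the two estimates meet and $Q\asymp K^p$. So the natural test spaces $\ell_p^n$ and $\ell_r$, $p<r\le2$, do not reveal the exponent $p+1$.
\end{enumerate}
\end{remark}

\noindent\textit{Proof of Theorem \ref{thm:main}.}

We use freely the contraction principle: for independent symmetric integrable $Y_i$, the quantity $\E\|\sum a_iY_i\|$ is non-decreasing in each $|a_i|$. We also need three classical inequalities.
\begin{itemize}
\item Kahane's inequality, with the constant of \cite{LO}: for $Z=\sum\eps_ix_i$,
\begin{equation}\label{eq:kahane}
\E\|Z\|^2\le2(\E\|Z\|)^2.
\end{equation}
\item The Marcus--Pisier inequality \cite{MaP}: for independent $\xi_j\ge0$, $p\ge1$ and $w>0$,
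\begin{equation}\label{eq:marcus}
\PP\big(\|(\xi_j)\|_{p,\infty}>w\big)\le\frac{2e}{w^p}\,\sup_{u>0}u^p\sum_j\PP(\xi_j>u).
\end{equation}
\item The Efron--Stein inequality for bounded differences (\cite{BLM}, Chapter 3): if $F$ is a norm and the $Y_i$ are independent with $F(Y_i)\le b_i$, then
\begin{equation}\label{eq:ES}
\operatorname{Var}F\Big(\sum Y_i\Big)\le\sum b_i^2.
\end{equation}
\end{itemize}
Finally, comparison with an integral gives, for $1\le p<2$ and $s>0$,
\begin{equation}\label{eq:sum}
\sum_{i\ge1}\min\big(1,(s/i)^{2/p}\big)\le\frac{2s}{2-p}.
\end{equation}

\medskip
\textbf{We begin by reducing $Q$ to Rademacher averages.} For an integer $n\ge0$, put
\[
\varphi(n):=\sup\Big\{\E\Big\|\sum_{i\le n}\eps_ix_i\Big\|:\ \|x_i\|\le1\Big\}.
\]
This function is non-decreasing and subadditive, and $\varphi(1)=1$. Extend it by $\varphi(s):=s$ on $[0,1]$ and $\varphi(s):=\varphi(\lceil s\rceil)$ for $s>1$. For $k\ge0$, set
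\[
t_k:=2^{-k/p}\varphi(2^k),\qquad D_k:=\{i:2^k\le i<2^{k+1}\},\qquad\Sigma:=\sum_{k\ge0}t_k\ \ge1.
\]

Call a finitely supported sequence $(x_i)$ \emph{admissible} if $\|x_i\|\le i^{-1/p}$ for all $i$. Then $K$ is the supremum of $\E\|\sum\eps_ix_i\|$ over admissible sequences. On the block $D_k$, such a sequence has $\sum\|x_i\|^p\le1$ and Rademacher average at most $t_k$. Hence, for every finite set $I$ of indices $k$,
\begin{equation}\label{eq:Kblocks}
K\le T|I|^{1/p}+\sum_{k\notin I}t_k;\qquad\text{in particular } K\le\Sigma.
\end{equation}

\begin{lemma}\label{lem:layer}
If $Y_1,\dots,Y_n$ are integrable $\B$-valued r.v., jointly independent of $(\eps_i)$, then
\[
\E\Big\|\sum\eps_iY_i\Big\|\le2\int_0^\infty\varphi\Big(\sum_i\PP(\|Y_i\|>u)\Big)du.
\]
\end{lemma}

\begin{proof}
Let $\nu(u)$ be the number of $i$ with $\|Y_i\|>u$. Writing each nonzero $y$ as $\int_0^{\|y\|}(y/\|y\|)\,du$, we bound the left side by $\int\E\varphi(\nu(u))\,du$. If $\E\nu\le1$, then $\E\varphi(\nu)\le\E\nu=\varphi(\E\nu)$. Otherwise let $m=\lceil\E\nu\rceil$. Subadditivity gives $\varphi(\nu)\le(1+\nu/m)\varphi(m)$, so $\E\varphi(\nu)\le2\varphi(\E\nu)$.
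\end{proof}

If $2^{j-1}<\lambda\le2^j$, then $\varphi(2^l\lambda)\le\varphi(2^{l+j})$. Since $\sum_{k<0}2^{-k/p}\varphi(2^k)=\sum_{k<0}2^{k/p'}\lesssim1$, it follows that
\begin{equation}\label{eq:dilate}
\sum_{l\ge0}2^{-l/p}\varphi(2^l\lambda)\lesssim\Sigma\,\lambda^{1/p}\qquad(\lambda\ge0).
\end{equation}

\begin{lemma}\label{lem:QSigma}
One has $Q\asymp\Sigma$.
\end{lemma}

\begin{proof}
Symmetrization and Lemma \ref{lem:layer} give
\begin{equation}\label{eq:Sn}
\E\|S_n\|\le4\int_0^\infty\varphi(ng(u))\,du.
\end{equation}
Now $\sum_{n\in D_l}n^{-1-1/p}\varphi(n\lambda)\le2^{-l/p}\varphi(2^{l+1}\lambda)$, so \eqref{eq:dilate} yields $Q\lesssim\Sigma$.

In the other direction, choose $x_i$ in the unit ball with $\E\|\sum_{i\in D_k}\eps_ix_i\|\ge\varphi(2^k)/2$ for every $k$, and put $X_i=\eps_ix_i$. Then $\int g^{1/p}\le1$, and $\E\|S_n\|\ge\varphi(2^k)/2$ for $n\in D_{k+1}$. The series in \eqref{eq:Q} is thus at least $\Sigma/16$.
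\end{proof}

\medskip
\textbf{We now prove the upper bound in 1.} It rests on a quantitative version of Theorem \ref{thm:MP}, in which $p=1$ is allowed.

\begin{proposition}\label{prop:improve}
Let $1\le p<2$. There is $c=c(p)>0$ such that every space of stable type $p$ satisfies
\[
T_q\le4T_p,\qquad\text{where }\ \frac1q=\frac1p-\frac{c}{K_p^{\,p}}.
\]
\end{proposition}

The order of the gain is optimal, even if $4T_p$ is replaced by any finite constant. Indeed, for $p<r\le2$ the space $\ell_r$ has no type larger than $r$, while
\[
K_p(\ell_r)\le\Big(\sum_i i^{-r/p}\Big)^{1/r}\le\Big(\frac{2}{r-p}\Big)^{1/p}.
\]

The first step is to apply the definition of $K$ to blocks instead of single vectors.

\begin{lemma}\label{lem:blocks}
Let $1\le p<2$. Let $Y_1,\dots,Y_J$ be Rademacher sums over disjoint sets of indices, with $\E\|Y_j\|\le\beta j^{-1/p}$. Then $\E\|\sum Y_j\|\le AK\beta$, where $A\ge1$ depends only on $p$.
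\end{lemma}

\begin{proof}
Assume $\beta=1$. By \eqref{eq:kahane} and \eqref{eq:sum},
\[
\sum_j\PP(\|Y_j\|>u)\le\sum_j\min(1,2j^{-2/p}u^{-2})\lesssim u^{-p}.
\]
By \eqref{eq:marcus}, there is $w=w(p)\ge1$ such that $\|(\|Y_j\|)\|_{p,\infty}\le w$ outside an event of probability at most $1/32$. The sum $Z=\sum Y_j$ keeps its law when the $Y_j$ are multiplied by new independent signs. Conditioning on the $Y_j$ and using Markov's inequality, we get $\PP(\|Z\|>32Kw)\le1/16$.

On the other hand, $Z$ is a Rademacher sum. If it is not zero, \eqref{eq:kahane} and the Paley--Zygmund inequality give $\PP(\|Z\|>\frac12\E\|Z\|)\ge1/8$. Hence $\E\|Z\|\le64Kw$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:improve}]
We regroup vectors, as in the submultiplicativity arguments of \cite{MP}, and conclude by absorption, as in proofs of Gehring's lemma \cite{Ge}.

Let $J:=\lceil\exp((8AK)^p)\rceil$, so that $H_J\ge(8AK)^p$ and $\ln J\le2(8AK)^p$. Choose $c=c(p)$ so small that $\delta:=cK^{-p}=1/p-1/q$ satisfies $J^{2\delta}\le2$ and $q<2$. Fix $n$, and let $\Theta<\infty$ be the best constant in the type $q$ inequality for at most $n$ vectors.

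Take at most $n$ nonzero vectors with $\sum\|x_i\|^q\le1$, and call $\|x_i\|^q$ the mass of $x_i$. Put $m_j:=1/(jH_J)$ for $j\le J$, so that $\sum m_j=1$. At most $JH_J\le J^2$ vectors have mass greater than $m_J$. By type $p$ and H\"older's inequality, their Rademacher average is at most $TJ^{2\delta}\le2T$.

Place the other vectors one at a time in groups $1,2,\dots,J$, closing group $j$ as soon as its mass reaches $m_j$. Since $\sum m_j=1$, all the vectors are placed. Group $j$ has mass at most $m_j+m_J\le2m_j$. Its Rademacher sum $Y_j$ therefore satisfies
\[
\E\|Y_j\|\le\Theta(2m_j)^{1/q}\le2\Theta(jH_J)^{\delta}(jH_J)^{-1/p}\le4\Theta H_J^{-1/p}j^{-1/p}\le\frac{\Theta}{2AK}\,j^{-1/p}.
\]
Lemma \ref{lem:blocks} gives $\E\|\sum Y_j\|\le\Theta/2$. Thus $\Theta\le2T+\Theta/2$, and $\Theta\le4T$ for every $n$.
\end{proof}

The proposition gives $t_k\le4T2^{-k\delta}$. Hence $Q\asymp\Sigma\lesssim T/\delta\asymp TK^p$, which is the upper bound.

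\medskip
\textbf{We turn to the lower bound in 1.} By \eqref{eq:Kblocks} and Lemma \ref{lem:QSigma}, we already have $K\lesssim Q$. It remains to prove the next lemma.

\begin{lemma}
One has $K^p\lesssim T^{p-1/2}\,\Sigma$.
\end{lemma}

\begin{proof}
Put $N:=\lceil\Sigma/\sqrt T\rceil$ and $\tau:=\Sigma/N$. Then $\tau^2\le T$. Since $\Sigma\ge K\ge T\ge1$, we also have $N\le2\Sigma/\sqrt T$. Let $\Lambda:=\{j\ge0:t_j\le\tau\}$. Fewer than $N$ indices lie outside $\Lambda$.

Fix an admissible sequence $(x_i)$ and an integer $0\le l<N$. There are at most $2N$ blocks $D_k$ with $k\notin l+\Lambda$. Their union has Rademacher average at most $T(2N)^{1/p}$.

For $j\in\Lambda$, cut $D_{l+j}$ into $2^l$ pieces of size $2^j$. The Rademacher sum $Y$ over such a piece has $\E\|Y\|\le2^{-l/p}t_j$. By Markov's inequality and \eqref{eq:kahane},
\[
\PP(\|Y\|>2^{-l/p}u)\le\min\big(t_j/u,\ 2\tau t_j/u^2\big).
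\]
The sum of these probabilities over all pieces is at most $2^l\lambda(u)$, where
\[
\lambda(u):=\min\big(\Sigma/u,\ 2\tau\Sigma/u^2\big).
\]
The sums over the pieces are independent and symmetric, so Lemma \ref{lem:layer} applies to them and gives
\[
\E\Big\|\sum\eps_ix_i\Big\|\le T(2N)^{1/p}+2\int_0^\infty2^{-l/p}\varphi(2^l\lambda(u))\,du.
\]
Average this over $0\le l<N$ and use \eqref{eq:dilate}:
\[
K\lesssim TN^{1/p}+\tau\int_0^\infty\lambda(u)^{1/p}\,du.
\]
Split the integral at $u=\tau$. Since $1<p<2$, it is $\lesssim\Sigma^{1/p}\tau^{1-1/p}=\tau N^{1/p}$. Hence $K\lesssim TN^{1/p}$, and $K^p\lesssim T^{p-1/2}\Sigma$.
\end{proof}

\medskip
\textbf{We now construct the examples for 2 and 3.} Let $(e_j)$ be the canonical basis of $\R^n$, and put
\[
G_1:=\{0,\pm e_1,\dots,\pm e_n\},\qquad G_2:=\{x\in\R^n:\|x\|_p\le1/a\}.
\]
In both of our examples, the unit ball is the convex hull of $G_1$, $G_2$ and a third set $G_3\ni0$. All three sets are invariant under permutations and changes of signs of the coordinates, so the basis is $1$-symmetric. By convexity in each $y_i$ and the triangle inequality, for any scalars $\alpha_i$,
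\begin{equation}\label{eq:generators}
\sup_{\|y_i\|\le1}\E\Big\|\sum\eps_i\alpha_iy_i\Big\|\le\sum_{s=1}^3\ \sup_{y_i\in G_s}\E\Big\|\sum\eps_i\alpha_iy_i\Big\|.
\end{equation}

The first example needs an estimate for the weak-$\ell_p$ norm of a Rademacher sum. For $m\le n$, consider the norm $F_m(x):=m^{-1/p'}\sum_{j\le m}x_j^*$ on $\R^n$. Let $\mathcal D$ be the set of powers of two in $[1,n]$. Then
\begin{equation}\label{eq:Fm}
F_m(x)\le p'\|x\|_{p,\infty},\qquad\|x\|_{p,\infty}\le2\max_{m\in\mathcal D}F_m(x).
\end{equation}

\begin{lemma}\label{lem:weak}
Let $Z=\sum\eps_ix_i$ with $x_i\in\R^n$. If $\sum_{i,j}\min(1,x_i(j)^2/u^2)\le(\beta/u)^p$ for all $u>0$, then
\[
\E\|Z\|_{p,\infty}\lesssim\beta+\Big(\sum_{m\in\mathcal D}\sum_iF_m(x_i)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\nu(u)$ be the number of $j$ with $|Z(j)|>u$. Chebyshev's inequality gives
\[
\E\nu(u)\le\sum_j\min\Big(1,\sum_ix_i(j)^2/u^2\Big)\le(\beta/u)^p.
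\]
Since $\sum_{j\le m}Z_j^*=\int_0^\infty\min(m,\nu(u))\,du$, we get $\E F_m(Z)\le p'\beta$ for each $m$. Moreover,
\[
\E\max_{m\in\mathcal D}F_m(Z)\le\max_{m\in\mathcal D}\E F_m(Z)+\Big(\sum_{m\in\mathcal D}\operatorname{Var}F_m(Z)\Big)^{1/2}.
\]
The lemma follows from \eqref{eq:ES} and \eqref{eq:Fm}.
\end{proof}

\begin{lemma}\label{lem:U}
Let $1\le a\le b$ and $n:=\lceil\exp(2p'b^p)\rceil$. Let $U(a,b)$ be the space obtained with
\[
G_3:=\{x\in\R^n:\|x\|_{p,\infty}\le1/b\}.
\]
Then $T\asymp a$, $K\asymp b$ and $Q\asymp ab^p$. If the $X_i$ are independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$, the series in \eqref{eq:Q} is $\gtrsim ab^p$.
\end{lemma}

\begin{proof}
Note that $H_n\asymp|\mathcal D|\asymp b^p$. Since $\|x\|_p\le H_n^{1/p}\|x\|_{p,\infty}$, we have $\|x\|_p\lesssim1$ on all three sets $G_s$. Thus
\[
\|x\|_p\lesssim\|x\|\le\min\big(a\|x\|_p,\ b\|x\|_{p,\infty}\big),
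\]
and in particular $T\lesssim a$.

To bound $K$, we use \eqref{eq:generators} and estimate $Z=\sum\eps_ii^{-1/p}y_i$ in three cases.

Suppose that $y_i\in G_1$. By \eqref{eq:sum}, Lemma \ref{lem:weak} applies to $Z$ with $\beta\lesssim1$. Also $F_m(i^{-1/p}y_i)\le m^{-1/p'}i^{-1/p}$, and the sum of the squares of these numbers over $m\in\mathcal D$ and $i\ge1$ is $\lesssim1$. So $\E\|Z\|\le b\,\E\|Z\|_{p,\infty}\lesssim b$.

Suppose that $y_i=v_i/a$ with $\|v_i\|_p\le1$. Use the type of $\ell_p$ for the terms $i\le n$, and $\|\cdot\|_2\le\|\cdot\|_p\le n^{1/p-1/2}\|\cdot\|_2$ for the others:
\begin{equation}\label{eq:lpn}
\E\Big\|\sum\eps_ii^{-1/p}v_i\Big\|_p\le H_n^{1/p}+n^{1/p-1/2}\Big(\sum_{i>n}i^{-2/p}\Big)^{1/2}\lesssim H_n^{1/p}.
\end{equation}
So $\E\|Z\|\le\E\|aZ\|_p\lesssim b$.

Suppose that $y_i=w_i/b$ with $\|w_i\|_{p,\infty}\le1$, and put $x_i=i^{-1/p}w_i$. Rearranging the coordinates of each $w_i$ separately and using \eqref{eq:sum}, we find
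\[
\sum_{i,j}\min\big(1,x_i(j)^2/u^2\big)\le\sum_{j\le n}\sum_i\min\big(1,(ij)^{-2/p}u^{-2}\big)\lesssim H_nu^{-p}.
\]
Also $F_m(x_i)\le p'i^{-1/p}$. Lemma \ref{lem:weak} gives
\[
\E\|Z\|\le\E\|bZ\|_{p,\infty}\lesssim H_n^{1/p}+|\mathcal D|^{1/2}\lesssim b.
\]
This proves that $K\lesssim b$.

Now let $a^{p'}\le m\le n$. If $|I|\le m$, the seminorm $\sum_{j\in I}|x(j)|$ is at most $p'm^{1/p'}/a$ on each $G_s$, hence on the unit ball. The sum $S_m$ has at most $m$ nonzero coordinates, so
\[
\|S_m\|\ge\frac{a}{p'm^{1/p'}}\|S_m\|_1.
\]
The expected number of coordinates chosen exactly once by $X_1,\dots,X_m$ is $m(1-1/n)^{m-1}\ge m/e$. Therefore $\E\|S_m\|\ge am^{1/p}/(ep')$, and
\[
\sum_m\frac{\E\|S_m\|}{m^{1+1/p}}\gtrsim a\sum_{a^{p'}\le m\le n}\frac1m\ge a\ln\frac{n}{2a^{p'}}\ge ab^p.
\]
The last step uses $\ln a\le b^p$ and $p'>2$. As $\|X_i\|\le1$, we obtain $Q\gtrsim ab^p$. Combined with $Q\lesssim TK^p$, $T\lesssim a$ and $K\lesssim b$, this forces all three equivalences.
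\end{proof}

This proves assertion 3.

The second example must have a small $Q$, so its Rademacher averages must be small for vectors of equal norm. That equal norms can behave better than general ones was discovered by Tzafriri \cite{Tz}. Here we need a finite-dimensional example with exact orders.

We use the Lorentz norm $\|x\|_{p,1}:=\sum_jj^{-1/p'}x_j^*$. It dominates $\|x\|_{p,\infty}$. It also dominates $\|x\|_p$, because $\|x\|_p^p\le\|x\|_{p,1}\|x\|_{p,\infty}^{p-1}$.

\begin{lemma}\label{lem:V}
Let $1\le a\le b$, and put
\[
N:=(b/a)^p,\qquad\tau:=\max(\sqrt a,\ b/N),\qquad m_0:=\lceil\tau^{p'}\rceil,\qquad n:=2^{\lceil N\rceil}m_0.
\]
Let $V(a,b)$ be the space obtained with $G_3:=\{x\in\R^n:\|x\|_{p,1}\le1/\tau\}$. Then $T\asymp a$, $K\asymp b$ and $Q\lesssim\max(b,\,b^pa^{1/2-p})$.
\end{lemma}

\begin{proof}
Since $b/N=aN^{-1/p'}$, we have $\sqrt a\le\tau\le a$. Also $\tau N=\max(b,\,b^pa^{1/2-p})$. The three sets $G_s$ lie in the unit ball of $\ell_p^n$. Hence $\|x\|_p\le\|x\|\le a\|x\|_p$, and $T\le a$.

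Put $\psi(m):=m^{1/2}\min(m,n)^{1/p-1/2}$. We claim that $\varphi(m)\lesssim\tau\psi(m)$ for all integers $m\ge1$. Let $Z=\sum_{i\le m}\eps_iy_i$.

If $y_i\in G_1$, then $Z$ has at most $\min(m,n)$ nonzero coordinates. By the Cauchy--Schwarz inequality,
\[
\E\|Z\|\le\tau\,\E\|Z\|_{p,1}\lesssim\tau\min(m,n)^{1/p-1/2}\,\E\|Z\|_2\le\tau\psi(m).
\]
For the other two sets, note that $m$ vectors in the unit ball of $\ell_p^n$ have Rademacher average at most $\psi(m)$ in that space. This follows from type $p$ if $m\le n$, and from comparison with $\ell_2^n$ if $m>n$. So $\E\|Z\|\le\psi(m)$ if $y_i\in G_2$, and $\E\|Z\|\le(a/\tau)\psi(m)\le\tau\psi(m)$ if $y_i\in G_3$. The claim follows from \eqref{eq:generators}.

Let $I:=\{k:m_0<2^k\le n\}$, which has $\lceil N\rceil$ elements. The claim and the trivial bound $\varphi(m)\le m$ give $t_k\lesssim\tau$ for $k\in I$, and
\[
\sum_{k\notin I}t_k\lesssim\sum_{2^k\le m_0}2^{k/p'}+\tau\sum_{2^k>n}(n/2^k)^{1/p-1/2}\lesssim\tau.
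\]
Hence $Q\asymp\Sigma\lesssim\tau N$. By \eqref{eq:Kblocks}, also $K\lesssim aN^{1/p}+\tau\lesssim b$.

For the lower bounds, consider
\[
x:=\sum_{m_0<j\le n}j^{-1/p}e_j,\qquad y:=\sum_{m_0<j\le n}j^{-1/p'}e_j.
\]
Then $\langle x,y\rangle=\|x\|_p^p=\|y\|_{p'}^{p'}=H_n-H_{m_0}\in[N/2,2N]$. We have $\|y\|_\infty\le1/\tau$ and $y_j^*\le j^{-1/p'}$, so $|\langle\cdot,y\rangle|\le1/\tau\le N^{1/p'}/a$ on $G_1$ and on $G_3$. On $G_2$ it is at most $2N^{1/p'}/a$. Consequently
\[
\|x\|\ge\frac{N/2}{2N^{1/p'}/a}=\frac b4.
\]
The norm is invariant under changes of signs and $\|e_j\|=1$. Testing Definition \ref{def:type} on the vectors $j^{-1/p}e_j$, $m_0<j\le n$, gives $K\ge b/4$ and $T\ge a/8$.
\end{proof}

Finally, let $a,b,d$ be as in assertion 2. Since $1\le d\le ab^p$, there is $s\in[0,1]$ with $(ab^p)^s=d$. Take
\[
\B:=U(a^s,b^s)\oplus_1V(a,b).
\]
Each of the constants $T,K,Q$ of an $\ell_1$-sum of two spaces lies between the maximum and the sum of the corresponding constants of the summands. Lemmas \ref{lem:U} and \ref{lem:V} then give $T\asymp a$, $K\asymp b$ and $Q\asymp d$. Theorem \ref{thm:main} is proved.\qed

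\section{What changes with the classical definition of stable type?}\label{sec:classical}

For $1<r<2$, let $(\theta_i)$ be independent r.v.\ with characteristic function $e^{-|t|^r}$. The classical stable type constant $\sigma_r$ is the least constant such that
\[
\E\Big\|\sum\theta_ix_i\Big\|\le\sigma_r\Big(\sum\|x_i\|^r\Big)^{1/r}
\]
for all finite sequences. Since $\E|\theta_1|=\frac2\pi\Gamma(1-1/r)\ge1$, Jensen's inequality gives $1\le T_r\le\sigma_r$.

The constant $\sigma_p$ can be much smaller than $K_p$. Nevertheless, the optimal exponent for $Q_p$ is still $p+1$.

\begin{theorem}\label{thm:classical}
Let $1<p<2$, let $\B$ have stable type $p$, and write $\sigma=\sigma_p$.
\begin{enumerate}
\item For some $c=c(p)>0$ and $1/q=1/p-c\sigma^{-p}$, one has $\sigma_q\lesssim\sigma$.
\item One has $\sigma\lesssim K\lesssim\sigma^2$ and $Q\lesssim\sigma^{p+1}$.
\item Each of the bounds $K\lesssim\sigma^2$ and $Q\lesssim\sigma^{p+1}$ is attained, up to a factor depending on $p$, by finite-dimensional spaces with arbitrarily large $\sigma$.
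\end{enumerate}
\end{theorem}

\begin{proof}
As in \cite{P83}, we use the LePage representation of stable laws. Let $(\Gamma_j)$ be the arrival times of a standard Poisson process. Let $(Y_j)$ be i.i.d., independent of $(\Gamma_j)$, and taking finitely many values $\pm y_i$ with probabilities $\pi_i/2$. Then $\sum_j\Gamma_j^{-1/r}Y_j$ converges a.s., and
\begin{equation}\label{eq:lepage}
\sum_j\Gamma_j^{-1/r}Y_j\ \overset{\text{law}}{=}\ \kappa_r\sum_i\pi_i^{1/r}\theta_iy_i,
\end{equation}
where $\kappa_r=(\int_0^\infty u^{-r}\sin u\,du)^{1/r}$ is positive and continuous on $(1,2)$. This is the scalar representation of \cite{ST}, Section 1.4, applied to each linear functional.

Since $\E\Gamma_j^{-1/p}\ge j^{-1/p}$, contraction and Jensen's inequality give, for every $n$,
\begin{equation}\label{eq:iid}
\E\Big\|\sum_{j\le n}j^{-1/p}Y_j\Big\|\le\kappa_p\,\sigma\,(\E\|Y_1\|^p)^{1/p}.
\end{equation}
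This inequality applies only to blocks with the same law, so we replace the regrouping of Proposition \ref{prop:improve} by tensor powers.

Let us prove 1. Fix i.i.d.\ symmetric r.v.\ $X_j$ taking finitely many values in the unit ball. For a finite scalar family $\alpha$, put $[\alpha]:=\E\|\sum\alpha_jX_j\|$. This seminorm is invariant under permutations and non-decreasing in each $|\alpha_j|$.

Fix $L$, and let $h$ be the sequence equal to $2^{-k/p}$ on $D_k$ for $0\le k\le L$, and to zero elsewhere. Then $h_j\le2j^{-1/p}$ and $\|h\|_2\lesssim1$. Apply \eqref{eq:iid} to copies of $\sum\alpha_jX_j$, and bound the second moment by \eqref{eq:ES}. This gives
\[
[h\otimes\alpha]\le2\kappa_p\sigma\big([\alpha]+\|\alpha\|_2\big).
\]
By induction, $[h^{\otimes m}]\le(C\sigma)^m$ for all $m\ge0$, where $C\ge1$ depends only on $p$.

Let $M=2^s$ be the least power of two with $M\ge(4C\sigma)^p$. For $k\le L$, the family $h^{\otimes(m+1)}$ has $\binom{k+m}{m}2^k$ entries equal to $2^{-k/p}$. If $k\ge mM$, then $\binom{k+m}{m}\ge M^m$.

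For $2mM\le l\le L$, apply this with $k=l-sm\ge mM$. We find at least $2^l$ entries equal to $M^{m/p}2^{-l/p}$. Hence the restriction $h^{(m)}$ of $h$ to the blocks $D_l$ with $l\ge2mM$ satisfies
\[
[h^{(m)}]\le M^{-m/p}(C\sigma)^{m+1}\le C\sigma4^{-m}.
\]

Choose $c=c(p)$ so that $\delta:=c\sigma^{-p}\le1/(2M)$ and $q\le(p+2)/2$. Suppose that $j\in D_l$ with $l\le L$ and $2mM\le l<2(m+1)M$. Then $j^{-1/q}\le2^{l\delta}h_j\le2^{m+1}h_j^{(m)}$. Summing over $m$, and recalling that $L$ is arbitrary, we obtain
\begin{equation}\label{eq:q}
\sup_n\E\Big\|\sum_{j\le n}j^{-1/q}X_j\Big\|\le\sum_{m\ge0}2^{m+1}C\sigma4^{-m}=4C\sigma.
\end{equation}

Now take nonzero $x_i$ with $\sum\|x_i\|^q=1$. Use \eqref{eq:lepage} with $r=q$, $\pi_i=\|x_i\|^q$ and $y_i=x_i/\|x_i\|$. Fatou's lemma, contraction conditionally on $(\Gamma_j)$, and \eqref{eq:q} give
\[
\kappa_q\sigma_q\le4C\sigma\,\E R^{1/q},\qquad R:=\sup_j j/\Gamma_j.
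\]
We have $\PP(\Gamma_j<j/u)\le(j/u)^j/j!\le(e/u)^j$, so $\PP(R>u)\le2e/u$ for $u\ge2e$. Thus $\E R^{1/q}\le1+\E R^{1/p}\lesssim1$, and 1 follows.

Let us prove 2. For $p$-stable r.v.\ one has $\PP(|\theta_1|>u)\lesssim u^{-p}$. Integrating \eqref{eq:marcus} gives $\E\|(|\theta_i|\,\|x_i\|)\|_{p,\infty}\lesssim(\sum\|x_i\|^p)^{1/p}$, so $\sigma\lesssim K$. By 1 we have $T_q\lesssim\sigma$, and therefore
\[
K\le T_q\Big(\sum_ii^{-q/p}\Big)^{1/q}\lesssim\sigma\delta^{-1/p}\asymp\sigma^2,\qquad Q\asymp\Sigma\le T_q\sum_k2^{-k\delta}\lesssim\sigma^{p+1}.
\]

Let us prove 3. The space $U(b,b)$ has $\sigma\lesssim b$ and $Q\gtrsim b^{p+1}$, which settles the bound for $Q$.

For $K$, take $m$ large and put $\eta:=H_{m^2}-H_m\asymp\ln m$. Give each integer $j\in(m,m^2]$ the probability $\mu\{j\}:=1/(j\eta)$. On the functions on this set, consider the norm
\[
\|f\|:=\|f\|_{L^p(\mu)}+\eta^{1/p}\|f\|_{L^1(\mu)}.
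\]
By \eqref{eq:lpn} and 2, we have $\sigma_p(L^p(\mu))\lesssim\eta^{1/p}$. By stability,
\[
\E\Big\|\sum\theta_if_i\Big\|_{L^1(\mu)}=\E|\theta_1|\int\Big(\sum|f_i|^p\Big)^{1/p}d\mu\lesssim\Big(\sum\|f_i\|_{L^p(\mu)}^p\Big)^{1/p}.
\]
So this space has $\sigma\lesssim\eta^{1/p}$.

For $m$ large, $\eta^{1/p}\le(m\eta)^{1/p'}$, and the indicator $e_j$ of the point $j$ has $\|e_j\|\le2(j\eta)^{-1/p}$. Every sum $\sum_j\pm e_j$ has norm at least $\eta^{1/p}$. Hence $K\ge\eta^{2/p}/2\gtrsim\sigma^2$. In both families of examples, 2 shows that $\sigma$ tends to infinity.
\end{proof}

\section{Does the exponent $p+1$ persist at $p=1$?}

Stable type $1$ also has a quasimartingale characterization, under an $L\log L$ assumption (\cite{HH}, Section 3; see \cite{LQR1} for the i.i.d.\ case). One might expect its constant to be as large as $K_1^2$. In fact it is linear in $K_1$, and $K_1$ does not multiply the $L\log L$ term.

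\begin{theorem}
Let $\B$ have stable type $1$. Let $\xi\ge0$ be an integrable r.v., and put $\gamma(u):=\PP(\xi>u)$. Then, with absolute constants and the convention $0\ln(1/0)=0$,
\[
\sup\ \sum_{n\ge1}\frac{\E\|S_n\|}{n^2}\ \asymp\ K_1\,\E\xi+\int_0^\infty\gamma(u)\ln\frac1{\gamma(u)}\,du.
\]
The supremum is over all sequences of independent centered $\B$-valued r.v.\ with $g\le\gamma$, and both sides may be infinite.
\end{theorem}

\begin{proof}
Since $T_1=1$, Proposition \ref{prop:improve} gives $\varphi(s)\le8s^{1-\delta}$ for $s\ge1$, where $\delta=c/K_1$. For $0<\lambda\le1$, it follows that
\[
\sum_n\frac{\varphi(n\lambda)}{n^2}\le\sum_{n\le1/\lambda}\frac\lambda n+8\lambda^{1-\delta}\sum_{n>1/\lambda}n^{-1-\delta}\lesssim\lambda\Big(\ln\frac1\lambda+K_1\Big).
\]
Together with \eqref{eq:Sn}, this proves the upper bound.

For the lower bound, take $X_i=\xi_i\eps_ix_i$, where the $\xi_i$ are independent copies of $\xi$, independent of the signs. We make two choices of vectors $x_i$ in the unit ball.

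First choose them as in the proof of Lemma \ref{lem:QSigma}. That construction and \eqref{eq:Kblocks} remain valid for $p=1$. By Jensen's inequality in the $\xi_i$, the series is at least $\Sigma\,\E\xi/16\ge K_1\E\xi/16$.

Next let all the $x_i$ equal one unit vector. By contraction,
\[
\E\|S_n\|\ge\E\max_{i\le n}\xi_i=\int_0^\infty\big(1-(1-\gamma(u))^n\big)du\ge\frac12\int_0^\infty\min(1,n\gamma(u))\,du.
\]
Since $\sum_nn^{-2}\min(1,n\lambda)\ge\lambda\ln(1/\lambda)$, the series is at least $\frac12\int\gamma\ln(1/\gamma)$. The supremum dominates both terms, which completes the proof.
\end{proof}

\end{document}
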